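# Model-Based Reinforcement Learning in Smoothed Factored MDPs with Arbitrary Decodable Emissions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning when $d$ binary latent factors follow a factored MDP with factored rewards, and are seen through an emission that may mix all of them. We ask only that the observation determine the state and that the emission belong to a known finite class $\mathcal Q$. In the worst case this problem needs $2^{\Omega(d)}$ episodes, even when the latent dynamics are known and noisy. We show that such instances are atypical. Suppose every factor has boundedly many parents, at least one child, and some parent with boundedly many children. After the transition probabilities are randomly perturbed at scale $\rho$, our algorithm `Untangle` finds a near-optimal policy from a number of episodes polynomial in $d$, the horizon, the number of actions, $1/\rho$ and $\ln|\mathcal Q|$. The emission may be chosen after the perturbation. A polynomial bound also holds without perturbation for noisy systems with local interactions, local actions and a margin. The proof rests on an identifiability theorem with polynomial constants. Our guarantees are statistical, and the algorithm is not computationally efficient.

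## 1 Introduction

Consider a robot that watches a hundred shelves through a camera. Each shelf is full or empty, so there are $2^{100}$ states, but the future of one shelf depends on only a few others. If the robot could read the state, it could learn this system from polynomially many episodes (Kearns & Koller, 1999). It only receives images, however.

Misra et al. (2021) showed how to learn in such a problem when the image is factored as well. Their observation consists of atoms, such as pixels, and each atom is emitted by a single factor. Their algorithm `FactoRL` first groups the atoms and then decodes each group. Real sensors seldom respect such a partition. Shadows, reflections and compression make one pixel depend on many factors, and then there are no groups to find.

Simply dropping the partition does not work. Amortila et al. (2024) showed that most tractable classes of MDPs become intractable behind a general decodable emission. Their positive statistical result depends on a coverability coefficient that is exponential in $d$ for even the simplest factored systems. This leads to our question: *can sparse latent dynamics make reinforcement learning (RL) sample-efficient when the emission has no factored structure?*

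**Contributions.** We show that they can for almost all transition probabilities, given a class $\mathcal Q$ that contains the emission. Throughout, factors are binary, rewards are factored, and observations determine the state.

- We bound the sample complexity under three conditions on the latent dynamics: a noise floor, a margin, and either distinct transition tables or local influence (Theorem 1). The emission enters only through $\ln|\mathcal Q|$. The graph is unknown, and the agent need not be able to control individual factors.
- Under a mild degree condition on the graph, a small random perturbation enforces all three conditions (Corollary 2). Any graph with boundedly many parents per factor meets the degree condition once each factor is given two more parents.
- Under the same three conditions, any noisy factored model that predicts the next observation well has recovered the factors after the first step, up to order and sign. Its latent dynamics are then accurate on all $2^d$ states (Theorem 3).
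- Noise and sparsity alone do not suffice, and the dependence on the perturbation size cannot be better than polynomial (Theorem 4).

Related work is discussed in Appendix A.

## 2 The Entangled Block MDP Setting

**Notations.** We write $[n]=\{1,\dots,n\}$ and $A=|\mathcal A|$. Total variation distance $\mathrm{TV}$ is half the $\ell_1$ distance. For $s\in\{0,1\}^d$, the vector $s^j$ is $s$ with bit $j$ flipped. A *literal* of $s$ is a bit $s[i]$ or its complement. A *relabeling* $\theta$ permutes the $d$ coordinates and complements some of them. It acts on $[0,1]^d$ with $p\mapsto 1-p$ as the complement.

**Definition 1.** *A **Factored MDP** has states in $\{0,1\}^d$, a finite action set $\mathcal A$ and a horizon $H$. The bits of $s_1$ are independent. Given $s_h=s$ and $a_h=a$, the reward $r_h\in\{0,1\}$ and the bits of $s_{h+1}$ are independent. Bit $i$ has mean $p_{h,i}(s,a)$, which depends on $s$ through a parent set $pt_h(i)$ of size at most $\kappa$. The mean reward $R_h(s,a)$ is an average of $d$ functions into $[0,1]$, each depending on $a$ and on at most $\kappa$ bits of $s$.*

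The values of $p_{h,i}$, one for each parent configuration and action, form the *table* of factor $i$. We write $p_h=(p_{h,i})_{i\in[d]}$, and $out_h(j)=\{i: j\in pt_h(i)\}$ for the *children* of factor $j$.

**Definition 2.** *An **Entangled Block MDP** is a Factored MDP together with a finite observation space $\mathcal X$ and emissions $q_h:\{0,1\}^d\to\Delta(\mathcal X)$ for $h\in[H+1]$. For each $h$, the distributions $q_h(\cdot\mid s)$ have disjoint supports. The agent sees the rewards and the observations $x_h\sim q_h(\cdot\mid s_h)$, including the terminal observation $x_{H+1}$.*

Disjointness gives a decoder $\phi_h$ with $\phi_h(x_h)=s_h$, which we extend arbitrarily to all of $\mathcal X$. We write $P_h(r,x'\mid x,a)$ for the law of the reward and the next observation. Policies may depend on the whole history. No bound below depends on $|\mathcal X|$.

**Technical Assumptions.** Our three assumptions concern only the latent dynamics. They involve parameters $\eta\in(0,1/2]$ and $\sigma\in(0,1]$.

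**Assumption 1** (Noise). *All table entries, and the means of the bits of $s_1$, lie in $[\eta,1-\eta]$.*

Call $\alpha\in\mathbb R^r$ *separated* if $|\langle z,\alpha\rangle|\ge\sigma$ for every nonzero $z\in\{-2,\dots,2\}^r$. Let $w_{h,i}=\ln\frac{p_{h,i}}{1-p_{h,i}}$. Factor $j$ is an *anchor* at step $h$ if $|out_h(j)|\le\kappa$ and, for all $s$ and $a$, the vector

$$\big(w_{h,i}(s^j,a)-w_{h,i}(s,a)\big)_{i\in out_h(j)}\tag{1}$$

is separated.

**Assumption 2** (Margin). *For all $h\in[H]$ and $i\in[d]$, the set $pt_h(i)$ contains an anchor.*

The margin assumption of Misra et al. (2021) asks each factor to respond to its past. Ours also asks the children of an anchor to respond by distinguishable amounts.

**Assumption 3.** *One of the following holds at all steps.*

*(a) (Distinct tables) Every factor has a child. For each $h$ and $a$, the numbers $\min(p,1-p)$, with $p$ ranging over the entries of all $d$ tables, are pairwise at least $\sigma$ apart.*

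*(b) (Local influence) Every factor has at most $\kappa$ children. For any two actions, the tables of all but $\kappa$ factors coincide.*

Case (a) describes randomly perturbed systems. It allows global actions and factors with many children. Case (b) allows symmetric systems made of identical parts. For example, take a uniform start and let each action toggle one bit, as in the experiment of Misra et al. (2021). Adding independent flips at a fixed rate below $1/2$ gives Assumptions 1, 2 and 3(b).

**Model Class.** The learner knows $d$, $\kappa$, $\eta$ and a finite class $\mathcal Q$ of emissions with disjoint supports that contains every $q_h$. A *candidate* $\bar M$ is an Entangled Block MDP with the same $d,\kappa,H,\mathcal A,\mathcal X$ whose table entries lie in $[\eta,1-\eta]$. It need not satisfy Assumptions 2 and 3, and its initial distribution plays no role. We mark its components with a bar.

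Two instances of $\mathcal Q$ are worth noting. If the emissions are bijections of $\{0,1\}^d$, then $\mathcal Q$ is the same thing as a decoder class. If all we know is that observations are rendered by a randomized Boolean circuit of size $L\ge d$, we can take all such decodable emissions, and $\ln|\mathcal Q|=O(L\ln L)$.

**Task Definition.** The learner interacts in episodes, with no resets to intermediate states and no access to latent states. It must return a policy whose expected total reward is within $\varepsilon$ of the optimum.

## 3 Discovering Factors with Likelihood Ratios

We first explain why a candidate that predicts well must use the true factors. Let $\bar s_h=\bar\phi_h(x_h)$ be the state that it decodes.

**Aligning the factors in one context.** Take two observations whose states differ in a single anchor, and compare the laws of the next observation. In the likelihood ratio the emission cancels. Under the true model, the log-ratio is an affine function of at most $\kappa$ bits of $s_{h+1}$. Under the candidate, it is an affine function of $\bar s_{h+1}$. This cancellation is the standard starting point in nonlinear independent component analysis (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020).

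With many factors, two typical contexts can have nearly disjoint futures. A small prediction error then says nothing about their likelihood ratio. Flipping an anchor avoids this, because it changes each probability by a factor of at most $\eta^{-\kappa}$. The two affine functions must therefore nearly agree. We show that this forces each child of the anchor to equal a literal of $\bar s_{h+1}$. The flips occur only in the analysis.

**Gluing the contexts.** This gives a relabeling for each well-predicted context, but the relabelings could differ between contexts. Assumption 3 rules this out. With distinct tables, the value of a transition probability names the factor and the parent values that produced it. With local influence, neighboring contexts overlap and must agree. In both cases the loss is polynomial in the horizon.

**Extrapolating.** Once a single relabeling is fixed, the difference of two tables depends on at most $2\kappa$ bits. Noise makes every pattern of these bits likely enough, so accuracy on typical states implies accuracy on all states.

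## 4 `Untangle`: Reinforcement Learning in Entangled Block MDPs

The latent dynamics extrapolate, but the decoder does not. A good policy may visit observations that had exponentially small probability under all earlier policies, and a candidate may decode them arbitrarily. The decoder must therefore be corrected on the observations that the learner itself reaches.

`Untangle` keeps a distribution over candidates and draws a *fresh* candidate at every step of an episode. All candidates are then judged on one common distribution of observations, and the learner's loss is their average loss on it.

For a budget of $n$ episodes, let $\zeta=1/(4n(d+1))$. Let $\mathcal M$ contain all candidates with emissions in $\mathcal Q$ whose table entries and reward terms lie on the grid $\frac12+\zeta\mathbb Z$. Counting parent sets, entries and emissions gives

$$\ln|\mathcal M|=O\big(H\ln|\mathcal Q|+dHA2^\kappa\ln(2nd)\big).$$

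Let $\pi_{\bar M}$ be the policy that decodes with $\bar\phi_h$ and acts greedily for the optimal action values of $\bar M$.

---

**Algorithm 1** `Untangle`$(\mathcal M,n)$

1. Let $\mu_1$ be uniform on $\mathcal M$.
2. **For** $t=1,\dots,n$:
   - Let $\pi_t$ be the policy that, at each step, independently draws $\bar M\sim\mu_t$ and takes the action of $\pi_{\bar M}$.
   - Draw $h$ uniformly from $[H]$. Follow $\pi_t$ before step $h-1$, and act uniformly at step $h-1$ (if $h>1$) and at step $h$.
   - Set $\mu_{t+1}(\bar M)\propto\mu_t(\bar M)\,\bar P_h(r_h,x_{h+1}\mid x_h,a_h)^{1/2}$.
3. **Return** the policy that draws $t$ uniformly from $[n]$ at the start of an episode and follows $\pi_t$.

---

The square-root update is tempered aggregation (Zhang, 2006; Chen et al., 2022). It controls the average error of the individual candidates, which is what the identification argument needs.

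## 5 Theoretical Analysis and Discussion

All our upper bounds use the constant

$$K=\frac{2\cdot10^6\,d^5HA}{\sigma^3\,\eta^{7\kappa+4}}.$$

We have not optimized it.

**Theorem 1** (Main Theorem). *Consider an Entangled Block MDP with emissions in $\mathcal Q$ that satisfies Assumptions 1–3. Let $\varepsilon,\delta\in(0,1)$ and*

$$n\ge 72\,H^8A^2K^2\,\varepsilon^{-2}\ln(2|\mathcal M|/\delta).$$

*With probability at least $1-\delta$, `Untangle` returns an $\varepsilon$-optimal policy.*

**Corollary 2** (Smoothed Dynamics). *Fix parent sets of size at most $\kappa$ such that, at each step, every factor has a child and every parent set contains a factor with at most $\kappa$ children. Draw the table entries and initial means from densities on $[0,1]$ bounded by $1/\rho$, independently within each step. With probability at least $1-\delta$ over this draw, the following holds for all factored rewards and all emissions in $\mathcal Q$. `Untangle`, with $\eta$ set as in Appendix D, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ from*

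$$\Big(\frac{2^\kappa dHA}{\rho\delta}\Big)^{O(\kappa)}\cdot\frac{\ln(2|\mathcal Q|/\varepsilon)}{\varepsilon^2}$$

*episodes.*

The corollary applies near every factored MDP. Suppose parent sets have size at most $\kappa_0$, with no bound on the number of children. More than half of the factors have at most $2\kappa_0$ children. Give each next-step factor two more parents: its own predecessor, and one of these low-degree factors, using each of the latter at most twice. The degree condition now holds with $\kappa=2\kappa_0+3$. Resample each entry and initial mean uniformly from a subinterval of $[0,1]$ of length $\rho$ that contains it. This changes the value of any policy by at most $\rho dH^2$.

Theorem 1 follows from an identification result. For a policy $\pi$, let $D^\pi_h$ be the law of $x_h$ when $a_1,\dots,a_{h-2}$ follow $\pi$ and $a_{h-1}$ is uniform. For $h=1$ it is the law of $x_1$. Define the prediction errors of a candidate by

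$$\Delta_h(x)=\sum_{a}\mathrm{TV}\big(P_h(\cdot\mid x,a),\bar P_h(\cdot\mid x,a)\big),\qquad \mathcal E(\bar M,\pi)=\sum_{h=1}^H\mathbb E_{x\sim D^\pi_h}\Delta_h(x).$$

**Theorem 3** (Identification). *Under Assumptions 1–3, for every candidate $\bar M$ and policy $\pi$ there are relabelings $\theta_2,\dots,\theta_H$ with the following properties, where $\mathcal E=\mathcal E(\bar M,\pi)$.*

*(i) For $2\le h\le H$, if the agent follows $\pi$ but chooses $a_{h-1}$ by any rule, then $\mathbb P(\bar s_h\ne\theta_hs_h)\le K\mathcal E$.*

*(ii) For $2\le h<H$ and all $s,a$, we have $\|\bar p_h(\theta_hs,a)-\theta_{h+1}p_h(s,a)\|_1\le K\mathcal E$.*

*(iii) For $2\le h\le H$ and all $s,a$, we have $|\bar R_h(\theta_hs,a)-R_h(s,a)|\le K\mathcal E$.*

Noise makes every small pattern of factors easy to reach, so one might expect it to suffice by itself. It does not.

**Theorem 4** (Lower Bound). *For every $k\ge3$ there is a Factored MDP with $d=3k$, $H=2k+1$, $A=2$ and $\kappa=4$ that satisfies Assumption 1 with $\eta=1/(10kH)$ and satisfies Assumption 3(b). There are $2^k$ sequences of bijective emissions for it with the following property. Any learner that knows the Factored MDP, and returns a $0.2$-optimal policy with probability $1/2$ under each sequence, needs at least $2^{k-1}-2$ episodes.*

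*If entries and initial means are perturbed by at most $\rho\le1/(20dH)$, accuracy $0.1$ still needs $\Omega(\min\{2^k,1/(\rho dH)\})$ episodes.*

**Discussion.** In Theorem 1 the exponent of $d$ does not depend on $\kappa$. The number of parents appears only through $\eta^{-O(\kappa)}$. Corollary 2 and Theorem 4 together show that the exponential cost of entanglement relies on near-coincidences among transition probabilities. Once a perturbation removes them, every decodable renderer of polynomial circuit size admits polynomial sample complexity for constant $\kappa$.

**Comparison with Block MDP Algorithms.** Guarantees for Block MDPs and low-rank MDPs (Du et al., 2019; Misra et al., 2020; Agarwal et al., 2020) scale with the number of latent states or the rank, both of which can be $2^d$ here. The bound of Amortila et al. (2024) scales with pushforward coverability. For $d$ bits that merely persist under flip noise $\eta$, this coefficient is $(2-2\eta)^d$.

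`FactoRL` is polynomial in $d$, but needs a factored emission and dependence among the atoms of each factor. We need neither. In other respects it asks for less: it permits deterministic dynamics, uses only regression classes, and is efficient given oracles. Our result therefore does not subsume it. `Untangle` enumerates $\mathcal M$ and plans in every candidate.

**Conclusion.** Given an emission class, generic sparse dynamics can replace the factored emission of Factored Block MDPs. We leave open whether a decoder class alone suffices for stochastic emissions, and whether an oracle-efficient algorithm exists.

## Appendix Organization

- Appendix A discusses related work.
- Appendix B proves Theorem 3.
- Appendix C proves Theorem 1.
- Appendix D proves Corollary 2.
- Appendix E proves Theorem 4.

## A Related Work

Factored MDPs with observed states are statistically tractable (Kearns & Koller, 1999), even when the graph is unknown (Rosenberg & Mansour, 2021). Sun et al. (2019) showed that model-free methods can need exponentially many samples in them.

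The closest earlier works are Misra et al. (2021) and Amortila et al. (2024). The latter also reduce rich-observation RL to latent RL when states are revealed in hindsight, or when self-predictive latent models can be estimated. Theorem 3 can be read as showing that, under our assumptions, the dynamics supply the information that hindsight labels would.

The identification of latent factors from their temporal dependence is studied in nonlinear ICA and causal representation learning (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020; Yao et al., 2022; Lachapelle et al., 2024). The identifiability theorems in these works assume exact agreement of distributions and continuous latent variables. Zhang et al. (2026) study discrete latent variables, and Rodriguez-Sanchez et al. (2025) learn independently controllable factors from pixels. Our argument needs an error bound that is polynomial in $d$ and $H$ and holds under every policy.

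We borrow several other ideas. Lemma 1 is in the spirit of the theorem of Friedgut et al. (2002) on nearly affine Boolean functions, although we prove it directly. Evaluating a mixture of policies on its own state distribution follows Ross & Bagnell (2014). The perturbation model is that of smoothed analysis (Spielman & Teng, 2004). The lower bound combines a hidden shift, as in Amortila et al. (2024), with a local randomized encoding in the style of Applebaum et al. (2006).

## B Identifying the Latent Factors

Fix $\bar M$ and $\pi$. Probabilities refer to the true model unless stated otherwise.

Call a law $\nu$ on $\{0,1\}^d$ *noisy* if its bits are independent with means in $[\eta,1-\eta]$. Given the past, $s_h$ has a noisy law. The following facts hold for $s\sim\nu$, as one sees by conditioning on the remaining bits.

- **(N1)** Every pattern on $k$ bits has probability at least $\eta^k$.
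- **(N2)** For any set $G$ and any $j$, the probability that $s\in G$ or $s^j\in G$ is at most $\nu(G)/\eta$.
- **(N3)** Two distinct literals differ with probability at least $\eta$. Hence so do two distinct relabelings.

We also use the Efron–Stein inequality: for independent bits, $\mathrm{Var}f\le\sum_k\mathbb E\,\mathrm{Var}_kf$, where $\mathrm{Var}_k$ is the variance over bit $k$ with the others fixed.

### B.1 Affine Relations Between Cubes

**Lemma 1.** *Let $\alpha\in\mathbb R^r$ be separated and let $\ell:\mathbb R^d\to\mathbb R$ be affine. Let $U\in\{0,1\}^r$ and $V\in\{0,1\}^d$ be jointly distributed, where $V$ is noisy and each $U[i]$ has mean in $[\eta/2,1-\eta/2]$. Suppose*

$$\mathbb P\big(|\langle\alpha,U\rangle-\ell(V)|>\sigma/5\big)\le\xi\le\frac{\eta^2}{4d}.$$

*Then each $U[i]$ equals some fixed literal of $V$, except with probability $2\xi/\eta$.*

*Proof.* Call $v$ good if some $u\in\{0,1\}^r$ satisfies $|\langle\alpha,u\rangle-\ell(v)|\le\sigma/5$. By separation this $u$ is unique. Denote it by $F(v)$, and put $F(v)=0$ for the other $v$. With probability at least $1-\xi$, the point $V$ is good and $U=F(V)$.

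Call an edge of the cube good if both of its endpoints are good. By (N2), the edge through $V$ in direction $k$ is good except with probability $\xi/\eta$.

Along a good edge in direction $k$, the increment of $F$ lies in $\{-1,0,1\}^r$. Its inner product with $\alpha$ is within $2\sigma/5$ of the $k$-th coefficient of $\ell$. Two such increments therefore differ by some $z\in\{-2,\dots,2\}^r$ with $|\langle z,\alpha\rangle|\le4\sigma/5$, so $z=0$. Thus all good edges in one direction have the same increment.

Fix $i$. Suppose that in some direction $k$ this increment has a nonzero $i$-th coordinate. Then $F(v)[i]$ equals $v[k]$ on all good edges in that direction, or equals $1-v[k]$ on all of them. So $U[i]$ equals that literal of $V$ except with probability $\xi+\xi/\eta\le2\xi/\eta$.

Otherwise $F(\cdot)[i]$ is constant on every good edge, and Efron–Stein gives $\mathrm{Var}\,F(V)[i]\le d\xi/(4\eta)\le\eta/16$. But $F(V)[i]$ has mean in $[\eta/4,1-\eta/4]$, so its variance is at least $\eta/8$. This is a contradiction. $\square$

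### B.2 Alignment in One Context

For an observation $x$ at step $h\in[H]$ with state $s$, define

$$\tau_h(x)=\Delta_h(x)+\sum_{j=1}^d\ \min_{\tilde x\in\mathrm{supp}\,q_h(\cdot\mid s^j)}\Delta_h(\tilde x),\qquad \lambda_h(x)=\frac{163\,d\,\tau_h(x)}{\sigma\eta^{\kappa+1}}.$$

**Lemma 2.** *If $\lambda_h(x)\le\eta/2$, then for every action $a$ there is a relabeling $\theta^{x,a}$ such that*

$$\mathbb P\big(\bar s_{h+1}\ne\theta^{x,a}s_{h+1}\mid x,a\big)\le\lambda_h(x),\tag{2}$$

$$\big\|\bar p_h(\bar\phi_h(x),a)-\theta^{x,a}p_h(s,a)\big\|_\infty\le2\lambda_h(x).\tag{3}$$

*Proof.* Write $\tau=\tau_h(x)$ and $\lambda=\lambda_h(x)$. Fix an anchor $j$, and an observation $\tilde x$ of $s^j$ with $\Delta_h(\tilde x)\le\tau$. Let $P$ and $P'$ be the true laws of the next observation $x'$ after $(x,a)$ and $(\tilde x,a)$. Let $\bar P$ and $\bar P'$ be the corresponding laws under the candidate. Then $\mathrm{TV}(P,\bar P)\le\tau$ and $\mathrm{TV}(P',\bar P')\le\tau$.

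Put $U=\phi_{h+1}(x')[out_h(j)]$ and $V=\bar\phi_{h+1}(x')$. Since emission supports are disjoint, the emissions cancel in both likelihood ratios. On the support of $P$, the function $\ln(P'/P)$ equals $\langle\alpha,U\rangle$ plus a constant, where $\alpha$ is the vector (1). On the support of $\bar P$, the function $\ln(\bar P'/\bar P)$ is affine in $V$. Moreover $P\le\eta^{-\kappa}P'$, because $j$ has at most $\kappa$ children.

For $t\le1$, the inequality $|\ln y|>t$ implies $|y-1|\ge t/2$. Since $\mathbb E_P|\bar P/P-1|\le2\tau$, Markov's inequality gives

$$P\big(|\ln(\bar P/P)|>\sigma/10\big)\le40\tau/\sigma.$$

The same bound holds for $P'$ and $\bar P'$. Hence, outside an event of $P$-probability $80\tau/(\sigma\eta^\kappa)$, all four probabilities are positive and the two log-ratios differ by at most $\sigma/5$. Passing from $P$ to $\bar P$ costs another $\tau$. So for an affine $\ell$,

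$$\bar P\big(|\langle\alpha,U\rangle-\ell(V)|>\sigma/5\big)\le\xi:=\frac{81\tau}{\sigma\eta^\kappa}\le\frac{\lambda\eta}{2d}\le\frac{\eta^2}{4d}.$$

Under $\bar P$, the vector $V$ is noisy, and the means of $U$ are within $\tau\le\eta/2$ of $[\eta,1-\eta]$. Lemma 1 applies. Returning to $P$, each child of $j$ equals a literal of $\bar s_{h+1}$ except with probability $2\xi/\eta+\tau\le\lambda/d$.

By Assumption 2 this covers all $d$ bits of $s_{h+1}$. If two of them used the same coordinate of $\bar s_{h+1}$, two distinct literals of $s_{h+1}$ would differ with probability at most $\lambda<\eta$, contradicting (N3). So the literals form a relabeling, and a union bound gives (2). Comparing the means of $\bar s_{h+1}$ under $\bar P$ and of $\theta^{x,a}s_{h+1}$ under $P$ bounds the left side of (3) by $\lambda+\tau\le2\lambda$. $\square$

### B.3 Gluing the Contexts

Set

$$\lambda_0=\frac{\sigma\eta^{2\kappa+1}}{20d},\qquad \Lambda=\frac{326\,d^2A\,\mathcal E}{\sigma\eta^{\kappa+2}},\qquad B=\frac{2H\Lambda}{\lambda_0^2}.$$

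Each minimum in $\tau_h$ is at most the average over $\tilde x\sim q_h(\cdot\mid s^j)$. By (N2), the mean of $\tau_h$ under $D_h^\pi$ is therefore at most $(1+d/\eta)\mathcal E\le2d\mathcal E/\eta$. If the agent follows $\pi$ but chooses $a_{h-1}$ by any rule, the law of $x_h$ is at most $A\cdot D^\pi_h$. In that case

$$\mathbb E\,\Delta_h(x_h)\le A\mathcal E,\qquad \mathbb E\,\lambda_h(x_h)\le\Lambda.\tag{4}$$

Call $x$ *regular* if $\lambda_h(x)\le\lambda_0$. For $h<H$, call $(x,a)$ *sound* if $x$ is regular and $\mathbb P(x_{h+1}\text{ is irregular}\mid x,a)\le\lambda_0$. If $x_h$ is reached by $\pi$ and $a_h$ is chosen by any rule, then (4) and Markov's inequality give

$$\mathbb P(x_h\text{ irregular})\le\frac\Lambda{\lambda_0},\qquad \mathbb P\big((x_h,a_h)\text{ unsound}\big)\le\frac\Lambda{\lambda_0}+\frac\Lambda{\lambda_0^2}.\tag{5}$$

**Lemma 3.** *There are relabelings $\theta_2,\dots,\theta_H$ such that the following holds for every $h<H$. If $x_h$ is reached by $\pi$ and $a_h$ is chosen by any rule, then $\mathbb P(\bar s_{h+1}\ne\theta_{h+1}s_{h+1})\le B$.*

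*Proof under Assumption 3(a).* We show that $\theta^{x,a}$ is the same for all sound pairs at step $h$. Call it $\theta_{h+1}$, choosing arbitrarily if there is no sound pair. Then (2), (4) and (5) bound the error by $\Lambda+\Lambda/\lambda_0+\Lambda/\lambda_0^2\le B$.

Fix an action $a_0$. For $s\in\{0,1\}^d$, define

$$m_i(s)=\min\{p_{h+1,i}(s,a_0),\,1-p_{h+1,i}(s,a_0)\},$$

and define $\bar m_k$ in the same way from the candidate.

Take two sound pairs, with relabelings $\vartheta_1$ and $\vartheta_2$ and next-state laws $\nu_1$ and $\nu_2$. For $b\in\{1,2\}$, let $G_b$ be the set of states $s$ at step $h+1$ that have a regular observation which the candidate decodes as $\vartheta_bs$. Soundness and (2) give $\nu_b(G_b)\ge1-2\lambda_0$. For $s\in G_b$, inequality (3) at step $h+1$ matches the numbers $\bar m_k(\vartheta_bs)$ one-to-one with the numbers $m_i(s)$, with errors at most $2\lambda_0$.

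Let $s\in G_1$ and $t=\vartheta_2^{-1}\vartheta_1s$. We claim that $t[j]=s[j]$ for every $j$. Choose a child $i$ of $j$, and then $k$ with $|\bar m_k(\vartheta_1s)-m_i(s)|\le2\lambda_0$.

The function $\bar m_k\circ\vartheta_2$ reads at most $\kappa$ bits. Since $2\lambda_0<\eta^{\kappa+1}$, fact (N1) gives some $t'\in G_2$ that agrees with $t$ on these bits and on bit $j$. Thus $\bar m_k(\vartheta_2t')=\bar m_k(\vartheta_1s)$, and this number is within $2\lambda_0$ of some $m_{i'}(t')$. It follows that

$$|m_{i'}(t')-m_i(s)|\le4\lambda_0<\sigma.$$

By Assumption 3(a), the two table entries are the same entry. Hence $i'=i$, and $t'$ agrees with $s$ on the parents of $i$. In particular $t[j]=t'[j]=s[j]$, as claimed.

So $\vartheta_1=\vartheta_2$ on $G_1$, and $\nu_1(G_1)>1-\eta$. By (N3), $\vartheta_1=\vartheta_2$. $\square$

*Proof under Assumption 3(b).* We proceed in three steps.

**Step 1: the relabeling is locally constant.** Take regular $x,\tilde x$ and actions $a,\tilde a$. Suppose that their states are equal, or that their states differ in one bit and $a=\tilde a$. Then the laws of the next observation are within a factor $\eta^{-\kappa}$ of each other. By (2), the relabelings $\theta^{x,a}$ and $\theta^{\tilde x,\tilde a}$ differ on $s_{h+1}$ with probability at most $\lambda_0(1+\eta^{-\kappa})<\eta$. They are therefore equal by (N3).

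Thus $\theta^{x,a}=\Theta_h(s)$ depends only on the state. Put $\Theta_h(s)=\bot$ if $s$ has no regular observation. The function $\Theta_h$ changes only across edges with a $\bot$ endpoint.

Let $\nu$ be noisy and $\beta=\nu(\Theta_h=\bot)$. Sum the Efron–Stein inequality over the indicators of all values of $\Theta_h$, including $\bot$, and use (N2). This gives

$$1-\max_\vartheta\nu(\Theta_h=\vartheta)\le1-\sum_\vartheta\nu(\Theta_h=\vartheta)^2\le\frac{d\beta}{2\eta}.\tag{6}$$

**Step 2: each relabeling determines the next.** Fix an action $a_0$. Given $\theta_h$, we claim that at most one relabeling $\vartheta$ satisfies

$$\|\bar p_h(\theta_hs,a_0)-\vartheta\,p_h(s,a_0)\|_\infty\le2\lambda_0\quad\text{for all }s.\tag{7}$$

If there were two, some $p_{h,i}(\cdot,a_0)$ would be uniformly within $4\lambda_0$ of $1-p_{h,i'}(\cdot,a_0)$, or of $p_{h,i'}(\cdot,a_0)$ with $i'\ne i$. The logit is $(2/\eta)$-Lipschitz on $[\eta,1-\eta]$. Flip an anchor parent $j$ of $i$, and let $\alpha$ be the vector (1). We obtain $|\alpha_i+\alpha_{i'}|\le16\lambda_0/\eta<\sigma$ in the first case, and the same bound on $|\alpha_i-\alpha_{i'}|$ in the second. Here $\alpha_{i'}=0$ if $i'$ is not a child of $j$. Either bound contradicts separation.

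Let $\theta_2$ be the most likely value of $\Theta_1(s_1)$ other than $\bot$. For $h\ge2$, let $\theta_{h+1}$ be the solution of (7). In either case, choose arbitrarily if there is none.

**Step 3: the errors add.** Let $u_h=\mathbb P_\pi(\Theta_h(s_h)\ne\theta_{h+1})$. Apply (6) to the initial law. Whether or not $\bot$ is the most likely value, it gives $u_1\le\beta+d\beta/(2\eta)$. By (5) this is at most $\Lambda/\lambda_0^2$.

For $2\le h<H$, condition on a sound pair at step $h-1$ whose relabeling is $\theta_h$. Then $\beta\le\lambda_0$ for the conditional law of $s_h$. By (6), some $\vartheta\ne\bot$ equals $\Theta_h(s_h)$ except with probability $d\beta/(2\eta)\le\eta^{2\kappa}/40$.

With probability greater than $1-\eta^{2\kappa}$, the observation $x_h$ is regular, $\bar s_h=\theta_hs_h$ and $\Theta_h(s_h)=\vartheta$. On this event, (3) gives the inequality in (7) at $s=s_h$. Each coordinate of that inequality reads at most $2\kappa$ bits, so by (N1) it holds for all $s$. Hence $\vartheta=\theta_{h+1}$. Averaging and using (5),

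$$u_h\le u_{h-1}+\frac\Lambda{\lambda_0}+\frac\Lambda{\lambda_0^2}+\frac d{2\eta}\cdot\frac\Lambda{\lambda_0}\le u_{h-1}+\frac{2\Lambda}{\lambda_0^2}.$$

So $u_h\le(2h-1)\Lambda/\lambda_0^2$. By (2), (4) and (5), the error in the lemma is at most $u_h+\Lambda/\lambda_0+\Lambda\le B$. $\square$

### B.4 Wrapping Up the Proof of Theorem 3

Substituting the constants shows that $4dB\eta^{-2\kappa}\le K\mathcal E$ and $A\mathcal E\le B$. Part (i) is Lemma 3.

For (ii), fix $a$ and let $f(s)$ be one coordinate of $\bar p_h(\theta_hs,a)-\theta_{h+1}p_h(s,a)$. When $\bar s_h=\theta_hs_h$,

$$|f(s_h)|\le\Delta_h(x_h)+\mathbb P(\bar s_{h+1}\ne\theta_{h+1}s_{h+1}\mid x_h,a).$$

Otherwise $|f(s_h)|\le1$. Lemma 3 and (4) give $\mathbb E_\pi|f(s_h)|\le3B$. Since $f$ reads at most $2\kappa$ bits, (N1) gives $\max|f|\le3B\eta^{-2\kappa}$. Summing over the $d$ coordinates proves (ii).

For (iii), let $g(s)=\bar R_h(\theta_hs,a)-R_h(s,a)$. As above, $\mathbb E_\pi|g(s_h)|\le2B$. Write $s^I$ for $s$ with the bits in $I$ flipped, and define

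$$\partial_Jg(s)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}g(s^I).$$

Möbius inversion gives $g(s^I)=\sum_{J\subseteq I}\partial_Jg(s)$. Hence $\max|g|\le\sum_J|\partial_Jg(s)|$ for every $s$.

The function $g$ is a sum of $2d$ terms, each reading at most $\kappa$ bits. So $\partial_Jg$ vanishes identically outside a family of at most $2d2^\kappa$ sets, each of size at most $\kappa$. For such a set, conditioning on the past and on the bits outside $J$ gives $\mathbb E_\pi|\partial_Jg(s_h)|\le\eta^{-\kappa}\mathbb E_\pi|g(s_h)|$. Therefore $\max|g|\le4dB(2/\eta)^\kappa\le4dB\eta^{-2\kappa}$. $\square$

## C Theoretical Analysis of `Untangle`

Let $Q_h,V_h$ and $\bar Q_h,\bar V_h$ be the optimal latent value functions of the true model and of a candidate.

**Lemma 4.** *Under Assumptions 1–3, for every candidate $\bar M$ and policy $\pi$,*

$$\sum_{h=1}^H\mathbb E_\pi\big[V_h(s_h)-Q_h(s_h,\pi_{\bar M}(x_h))\big]\le6H^3K\,\mathcal E(\bar M,\pi).$$

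*Proof.* The total variation distance between two product laws is at most the $\ell_1$ distance between their means. Backward induction with parts (ii) and (iii) of Theorem 3 therefore gives

$$|\bar V_h(\theta_hs)-V_h(s)|\le H^2K\mathcal E\qquad\text{for all }s\text{ and }2\le h\le H.$$

The value $\bar Q_h(\bar s_h,a)$ is the mean of $r_h+\bar V_{h+1}(\bar s_{h+1})\in[0,H]$ under $\bar P_h(\cdot\mid x_h,a)$. Replace $\bar P_h$ by $P_h$, and then $\bar V_{h+1}(\bar s_{h+1})$ by $V_{h+1}(s_{h+1})$. This gives

$$|\bar Q_h(\bar s_h,a)-Q_h(s_h,a)|\le H\Delta_h(x_h)+H\,\mathbb P(\bar s_{h+1}\ne\theta_{h+1}s_{h+1}\mid x_h,a)+H^2K\mathcal E.$$

For $h=H$ only the first term is present.

Maximizing over $a$ is a rule for choosing $a_h$. So by (4) and part (i) of Theorem 3, the expected maximum of the left side is at most $3H^2K\mathcal E$. An action that is greedy for $\bar Q_h$ loses at most twice this maximum. Summing over $h$ completes the proof. $\square$

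The next lemma is the standard guarantee for tempered aggregation. We include a proof because the true model may lie off the grid.

**Lemma 5.** *With probability at least $1-\delta$,*

$$\frac1n\sum_{t=1}^n\mathbb E_{\bar M\sim\mu_t}\,\mathcal E(\bar M,\pi_t)\le HA\sqrt{\frac{2\ln(2|\mathcal M|/\delta)}n}.$$

*Proof.* Let $L_t(\bar M)$ be the ratio $\bar P_h/P_h$ at the transition used in round $t$. Put

$$Z_t=\sum_{\bar M\in\mathcal M}\ \prod_{u\le t}L_u(\bar M)^{1/2}.$$

Round every true table entry and reward term to the grid, in the direction of $1/2$, and keep the true emissions. The result lies in $\mathcal M$ and always has $L_t\ge(1-2\zeta)^{d+1}$. Hence $Z_n\ge1/2$.

Let $\gamma_t$ be the mean of $1-\sum_{r,x'}\sqrt{P_h\bar P_h}$ over $\bar M\sim\mu_t$ and over the triple $(h,x_h,a_h)$ of round $t$. It is determined by the earlier rounds. Given those rounds, the expectation of $Z_t$ is $(1-\gamma_t)Z_{t-1}$. So $Z_t\exp(\sum_{u\le t}\gamma_u)$ is a supermartingale that starts at $|\mathcal M|$. By Markov's inequality, $\sum_t\gamma_t\le\ln(2|\mathcal M|/\delta)$ with probability at least $1-\delta$.

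Finally, $\mathrm{TV}(P,\bar P)^2\le2(1-\sum\sqrt{P\bar P})$. Since $h$ and $a_h$ are uniform and $x_h\sim D_h^{\pi_t}$, we get $\mathbb E_{\mu_t}\mathcal E(\bar M,\pi_t)\le HA\sqrt{2\gamma_t}$. The Cauchy–Schwarz inequality gives the claim. $\square$

*Proof of Theorem 1.* By the performance difference identity (Kakade & Langford, 2002), the suboptimality of $\pi_t$ equals

$$\sum_{h=1}^H\mathbb E_{\pi_t}\big[V_h(s_h)-Q_h(s_h,a_h)\big].$$

The action $a_h$ comes from a candidate drawn independently of $x_h$. This sum is therefore the $\mu_t$-average of the left side of Lemma 4 with $\pi=\pi_t$. By Lemma 5, the returned policy has suboptimality at most

$$6H^4AK\sqrt{2\ln(2|\mathcal M|/\delta)/n}\le\varepsilon.\qquad\square$$

## D Smoothed Dynamics

*Proof of Corollary 2.* There are at most $N=2dHA2^\kappa$ random parameters. Set

$$\eta=\frac{\delta\rho}{6N},\qquad\sigma=\frac{\delta\rho}{6N^2\,2^{\kappa^2}5^\kappa}.$$

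Assumption 1 fails with probability at most $2\eta N/\rho=\delta/3$.

A given pair of entries violates Assumption 3(a) with probability at most $4\sigma/\rho$. So that assumption fails with probability at most $2N^2\sigma/\rho\le\delta/3$.

For Assumption 2, we show that every factor $j$ with at most $\kappa$ children is an anchor. The vector $\alpha$ in (1) depends on at most $\kappa^2$ bits of $s$. There are thus at most $N2^{\kappa^2}5^\kappa$ constraints of the form $|\langle z,\alpha\rangle|\ge\sigma$. In each, $\langle z,\alpha\rangle$ is a nonzero integer combination of logits of distinct entries at one step. These logits are independent and have densities at most $1/(4\rho)$. Conditioning on all but one of them, the constraint fails with probability at most $\sigma/(2\rho)$. The total is at most $\delta/3$.

So Assumptions 1–3 hold with probability at least $1-\delta$. They do not involve the rewards or the emissions. Substituting $\eta$ and $\sigma$ into Theorem 1 gives the stated bound. $\square$

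## E Lower Bound

*Proof of Theorem 4.* We build a local circuit whose output is uniform unless a hidden register is zero. The emission displays that output while hiding how it was computed.

**Latent dynamics.** The state consists of three $k$-bit registers $(y,u,f)$, and $\mathcal A=\{0,1\}$. The initial state is uniform. The registers $u$ and $f$ are redrawn uniformly at every step. With indices taken cyclically, define

$$L_y(u,f)_j=\begin{cases}u_j\oplus u_{j+1}&\text{if }y_j=0,\\ f_j&\text{if }y_j=1.\end{cases}$$

The register $y$ is updated as follows, and then each of its bits is flipped independently with probability $\eta$.

- At step $h\le k$, replace $y_h$ by $y_h\oplus a_h$.
- At step $k+1$, replace $y$ by $L_y(u,f)$.
- At step $k+j$ for $2\le j\le k$, replace $y_j$ by $y_j\oplus y_{j-1}$.
- At step $H=2k+1$, leave $y$ unchanged.

The only reward is $1-y_k$ at step $H$. Every factor has at most four parents and two children, and the two actions differ in at most one table. So Assumptions 1 and 3(b) hold.

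If $y=0$, then $L_y(u,f)$ has even parity. If $y\ne0$, then $L_y$ is onto $\mathbb F_2^k$, because the forms $u_j\oplus u_{j+1}$ over a proper subset of the edges of a cycle are linearly independent. In that case, extend $L_y$ to an invertible linear map $C_y$ of $\mathbb F_2^{2k}$ whose first $k$ coordinates are $L_y$. Let $C_0$ be the identity.

**Emissions.** For a secret $b\in\{0,1\}^k$, set

$$x_h=\begin{cases}(y\oplus b,\,u,\,f)&h\le k,\\ (y\oplus b,\,C_y(u,f))&h=k+1,\\ (y,\,u,\,f)&h>k+1.\end{cases}$$

These maps are bijections. Let $v$ be the first register of $x_{k+1}$.

For any policy, the law of the history up to $x_{k+1}$ does not depend on $b$. Indeed, toggles and flips commute with the shift by $b$, and the last two observed registers are always fresh uniform bits. If $v\ne b$, the next value of $y$ is a noisy copy of the second register of $x_{k+1}$, and nothing afterwards involves $b$.

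Define a null environment that uses this copying rule for every $v$. The environment with secret $b$ can be coupled with it until the first episode in which $v=b$.

**Values.** The policy $a_h=y_h$ for $h\le k$ earns reward $1$ when no flip occurs. The optimal value is thus at least $1-kH\eta=0.9$.

Given $v\ne b$, the vector $L_y(u,f)$ is uniform and later actions have no effect, so the mean reward is $1/2$. A $0.2$-optimal policy must therefore have $\mathbb P(v=b)\ge0.4$. Since the law of $v$ does not depend on $b$, any one policy achieves this for at most two secrets.

**Counting.** Run the learner for $n$ episodes in the null environment, and draw $b$ uniformly and independently. The coupling fails with probability at most $n2^{-k}$. The returned policy is $0.2$-optimal for $b$ with probability at most $2\cdot2^{-k}$. So the average success probability is at most $(n+2)2^{-k}$, which proves the first claim.

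Now perturb the parameters by at most $\rho$, independently of $b$, possibly after adding parents as in Section 5. The value of every policy moves by at most $\rho dH\le0.05$. A $0.1$-optimal policy for the perturbed model is thus $0.2$-optimal for the original one. The law of $n$ episodes moves by at most $n\rho d(H+1)$ in total variation. Success with probability $1/2$ therefore requires

$$(n+2)2^{-k}+n\rho d(H+1)\ge1/2,$$

which proves the second claim. $\square$
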